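\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\toto}{\rightrightarrows}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Vector Equilibrium Problems and Kakutani's Theorem\\ on Transversally Dense Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K$ be a metrizable convex set in a locally convex space. We determine the dense sets $D\subseteq K$ to which the semicontinuity hypothesis of the weak vector equilibrium problem can be restricted. We consider bifunctions $f(x,y)$ that are cone convex and equicontinuous in $y$, but are defined, cone upper semicontinuous in $x$ and subject to the diagonal condition only for $x\in D$. They all have approximate solutions, uniformly for $y$ in a given compact set, if and only if no open subset of $K$ containing $D$ retracts onto a sphere. The same condition is necessary and sufficient for the Kakutani--Himmelberg fixed point theorem to hold when the values are convex only on $D$. In finite dimension the condition says that $D$ contains the relative interior of $K$. In infinite dimension it holds whenever $K\setminus D$ is finite dimensional or, for compact $K$, countable dimensional. It also holds for an open subset of the Hilbert cube that is not acyclic for any nonzero coefficient group. We give applications to nonconvex minimax inequalities, Nash equilibria and vector variational inequalities.
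\end{abstract}

\section{Introduction}

Many existence questions in optimization, game theory and the theory of variational inequalities ask for a point $x_0$ of a convex set $K$ such that $\varphi(x_0,y)\ge0$ for all $y\in K$. By Ky Fan's inequality \cite{Fan}, such a point exists when $K$ is compact and $\varphi$ is upper semicontinuous in $x$, quasiconvex in $y$ and nonnegative on the diagonal. For a map $f$ with values in a space $Z$ ordered by a cone $C$, the corresponding \emph{weak vector equilibrium problem} \cite{AOS} is to find $x_0\in K$ with
\begin{equation}\label{p1}
f(x_0,y)\notin-\inte C,\quad\forall y\in K.
\end{equation}

Continuing his work with Viorel \cite{LV}, L\'aszl\'o studied which hypotheses need only be checked on a dense subset of $K$. His main result on problem \eqref{p1} reads as follows; the terminology is recalled in Section 2.

\begin{theorem}[\cite{La}]\label{tL}
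Let $X$ and $Z$ be Hausdorff locally convex spaces and $C\subseteq Z$ a convex pointed cone with nonempty interior. Let $K\subseteq X$ be nonempty, convex and compact, and let $D$ be self segment-dense in $K$. Suppose that $f:K\times K\to Z$ satisfies
\begin{itemize}
\item[(i)] $\forall y\in D$, $f(\cdot,y)$ is $C$-upper semicontinuous on $K$,
\item[(ii)] $\forall x\in K$, $f(x,\cdot)$ is $C$-upper semicontinuous at the points of $K\setminus D$,
\item[(iii)] $\forall x\in D$, $f(x,\cdot)$ is $C$-convex on $D$,
\item[(iv)] $\forall x\in D$, $f(x,x)\notin-\inte C$.
\end{itemize}
Then problem \eqref{p1} has a solution.
\end{theorem}

Other denseness notions and set-valued versions were considered in \cite{JFM,Ja,Zh}. In Theorem \ref{tL} the algebraic hypotheses (iii) and (iv) have been moved to $D$, but the topological hypothesis (i) still concerns every point of $K$. A jump at a single irrational point of an interval shows that self segment-denseness does not allow us to move it. We therefore ask for which dense sets $D$ it suffices that $f(x,y)$ be defined and semicontinuous for $x\in D$ only.

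There is a companion question in fixed point theory. In 1972 Himmelberg \cite{Hi} proved that, in Kakutani's theorem, the values of the map need to be convex only on a dense \emph{almost convex} subset; see \cite{KP} for later work on such sets. As far as we know, the dense sets with this property have not been characterized.

For metrizable convex $K$, and bifunctions that are convex and equicontinuous in $y$, we show that the two questions have the same answer (Theorem \ref{t1}). The admissible sets are those that meet every \emph{transversal}, a nonlinear analogue of a section of finite codimension. Equivalently, no open subset of $K$ containing $D$ retracts onto a sphere. The fixed points obtained are exact. The equilibria in $D$ are approximate, which is unavoidable. For compact $K$ we also find the exact condition when equicontinuity is replaced by boundedness (Theorem \ref{t2}).

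The condition separates finite from infinite dimension. If $K$ is finite dimensional, no relative interior point may be left out of $D$. If $K$ is infinite dimensional, any finite dimensional set may be left out, and so may any countable dimensional set when $K$ is compact (Theorem \ref{t3}). For infinite dimensional $K$ we extend Theorem \ref{tL} itself in this direction, without metrizability or equicontinuity (Theorem \ref{t4}). We also construct an admissible open subset of the Hilbert cube whose first homology is nonzero for every nonzero coefficient group (Theorem \ref{t5}). Thus acyclicity of $D$ is not necessary.

The closest earlier work, besides \cite{Hi,La,LV}, is of two kinds. The theories of almost acyclic and $n$-acyclic maps \cite{BGMO,Go} allow exceptional values on sets of small dimension. They restrict the cohomology of those values, which we do not. In infinite dimensional topology, it is known that closed finite dimensional subsets of the Hilbert cube are homologically negligible \cite{Kr,BCK}. Our use of essential families follows \cite{RSW}, and the example in Theorem \ref{t5} is modelled on a construction of Wermer \cite{We} in complex analysis.

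Section 2 introduces transversally dense sets and proves the basic lemmas. Section 3 contains the two characterizations. Section 4 examines which sets satisfy them, and Section 5 is devoted to applications.

\section{Preliminaries}

Throughout, $X$ and $Z\neq\{0\}$ are real Hausdorff locally convex spaces, and $C\subseteq Z$ is a convex pointed cone with nonempty interior. In particular $C\cap(-\inte C)=\emptyset$. We write $z\le z'$ if $z'-z\in C$, and $z\ll z'$ if $z'-z\in\inte C$. The set $K\subseteq X$ is convex and has more than one point. \emph{Except in Theorem \ref{t4}, $K$ is assumed to be metrizable in the topology induced by $X$.} This covers all convex sets in normed spaces, and weakly compact convex sets in separable Banach spaces with the weak topology. Open subsets of $K$ are understood in the relative sense.

Let $g$ be a $Z$-valued map defined on a subset of $X$. It is \emph{$C$-upper semicontinuous} at $x$ if, for every neighborhood $V$ of $g(x)$, one has $g(u)\in V-C$ for all $u$ near $x$ in its domain. In that case an inequality $g(x)\ll z$ persists near $x$. The map $g$ is \emph{$C$-convex on} $D$ if $g(\sum\lambda_iy_i)\le\sum\lambda_ig(y_i)$ for every finite convex combination of points $y_i\in D$ that belongs to $D$. It is \emph{bounded above} if $g\le z_0$ for some $z_0\in Z$.

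A dense subset $D$ of a convex set is \emph{self segment-dense} if $[x,y]\cap D$ is dense in $[x,y]$ for all $x,y\in D$.

\begin{lemma}[{\cite[Lemma 3.1]{LV}}]\label{lLV}
If $D$ is self segment-dense in a convex subset of $X$ and $F\subseteq D$ is finite, then $D\cap\co F$ is dense in $\co F$.
\end{lemma}

Let $P$ be a polytope of positive dimension. We denote its relative interior by $\ri P$ and its relative boundary by $\partial P$, and we put $L_P=\spn(P-P)$. A continuous map $w$ with values in $L_P$, defined on a set containing $P$, is called \emph{outward on $P$} if there is $b\in\ri P$ such that
\[
w(u)+s(u-b)\neq0,\quad\forall u\in\partial P,\ \forall s\ge0.
\]
Equivalently, $0\notin[w(u),u-b]$ for $u\in\partial P$. By the Poincar\'e--Bohl theorem, such a map has Brouwer degree $1$ on $\ri P$, and hence a zero there.

\begin{definition}
A \emph{transversal} to a polytope $P\subseteq K$ is the zero set of a continuous map $w:K\to L_P$ that is outward on $P$. A set $D\subseteq K$ is \emph{transversally dense} in $K$ if it meets every transversal to every polytope of positive dimension in $K$.
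\end{definition}

\begin{remark}\label{rem}
A transversally dense set is dense. Indeed, let $O\subseteq K$ be nonempty and open, and take distinct $a,c\in O$. Choose a continuous $h:K\to\R$ that equals $1$ at $c$, and equals $-1$ at $a$ and outside $O$. Then $h(\cdot)(c-a)$ is outward on $[a,c]$, and its zeros lie in $O$.

Outwardness is stable. If $w:K\to L_P$ is outward on $P$, then by compactness of $\partial P$ there is a neighborhood $W$ of $0$ in $X$ such that
\begin{equation}\label{stab}
0\notin[w(x),u-b]\quad\text{whenever } u\in\partial P,\ x\in K\cap(u+W).
\end{equation}
\end{remark}

\begin{example}\label{ex1}
Suppose that for every polytope $P\subseteq K$ and every neighborhood $W$ of $0$ there is a continuous $\sigma:P\to D$ with $\sigma(u)-u\in W$ for all $u$. This is a variant of Rockafellar's virtual convexity \cite{Ro}. Then $D$ is transversally dense, because by \eqref{stab} the map $w\circ\sigma$ is outward on $P$ for small $W$.

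Dense convex sets have this property: triangulate $P$ and move the vertices slightly. The same argument applies to Himmelberg's dense almost convex sets, in which every finite subset can be approximated by one whose convex hull lies in $D$.
\end{example}

\begin{example}\label{ex2}
Let $K$ be the closed unit ball of $l_2$ with the weak topology. The unit sphere is the standard dense set for which Theorem \ref{tL} fails \cite{La}. Nevertheless it is transversally dense: apply Example \ref{ex1} to
\[
\sigma(u)=\big(u_1,\dots,u_n,(1-u_1^2-\dots-u_n^2)^{1/2},0,\dots\big)
\]
with $n$ large. On the other hand, $\mathbb Q\cap[0,1]$ is self segment-dense in $[0,1]$, but it misses the transversal $\{1/\sqrt2\}$. Hence neither denseness notion implies the other.
\end{example}

We call a map $G:K\toto K$ \emph{compact} if its graph is closed in $K\times K$ and all its values lie in one compact subset of $K$. Such a map is upper semicontinuous.

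\begin{lemma}\label{l1}
If $G:K\toto K$ is compact and has no fixed point, then there is a continuous seminorm $q$ on $X$ with $q(x-y)\ge1$ whenever $y\in G(x)$.

In particular, let $U\subseteq K$ be open, $S\subseteq U$ compact and $\phi:U\to S$ continuous without fixed points. Then the closure of the graph of $\phi$ defines such a map $G$, and $G(x)=\{\phi(x)\}$ for $x\in U$.
\end{lemma}

\begin{proof}
If there is no such $q$, the graph contains a net with $x_\alpha-y_\alpha\to0$. A subnet of $(y_\alpha)$ converges in $K$, and its limit is a fixed point. In the particular case, $G=\{\phi\}$ on $U$ by continuity, and a fixed point of $G$ would lie in $S\subseteq U$.
\end{proof}

The next lemma attaches an outward map to a finite family of open sets, which need not cover $K$.

\begin{lemma}\label{l2}
Let $F\subseteq K$ be a finite set with more than one point, and let $P=\co F$. Assume that $0\in\ri P$. Let $\pi:X\to L_P$ be a continuous linear projection and let $\theta\in\,]0,1[$. For $y\in F$ let $V_y\subseteq K$ be open, and put $J(x)=\{y\in F:x\in V_y\}$. Then there is a continuous $v:K\to L_P$ such that
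\begin{itemize}
\item[(A)] $v(x)+s\pi x\neq0$ whenever $\pi x\notin\theta P$ and $s\ge0$; in particular, $v$ is outward on $P$,
\item[(B)] if $v(x)=0$ and $J(x)\neq\emptyset$, then $\pi x\in\theta\co J(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $K$ is metrizable, there are continuous functions $d_y\ge0$ and $c\ge0$ on $K$ that are positive exactly on $V_y$ and on $\{x:\pi x\notin\theta P\}$, respectively. Put
\[
v(x)=\sum_{y\in F}d_y(x)(\pi x-\theta y)+c(x)\pi x .
\]
If $c(x)>0$ and $v(x)+s\pi x=0$ with $s\ge0$, then
\[
\pi x=\theta\,\frac{\sum_y d_y(x)y}{\sum_y d_y(x)+c(x)+s}\in\theta P,
\]
which is impossible. This proves (A). If $v(x)=0$, then $c(x)=0$ by (A), and (B) follows from the formula for $v$.
\end{proof}

The following lemma is the main tool of the next section. It plays for transversally dense sets the role that Lemma \ref{lLV} plays for self segment-dense ones.

\begin{lemma}\label{l3}
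Let $D$ be transversally dense in $K$, let $F\subseteq K$ be finite, and let $(U_y)_{y\in F}$ be a cover of $D$ by relatively open subsets of $D$. For $x\in D$ put $\Phi(x)=\co\{y\in F:x\in U_y\}$. Then there are nets $x_\alpha\in D$ and $u_\alpha\in\Phi(x_\alpha)$ that converge to the same point of $K$.
\end{lemma}

\begin{proof}
Assume the contrary. Since $\co F$ is compact, the argument of Lemma \ref{l1} gives a continuous seminorm $q$ with $q(x-u)\ge1$ for all $x\in D$ and $u\in\Phi(x)$. After adding to $F$ a point $y$ with $U_y=\emptyset$ and translating, we may assume that $P=\co F$ has positive dimension and that $0\in\ri P$.

Choose open sets $V_y\subseteq K$ with $V_y\cap D=U_y$, and define $J(x)$ as in Lemma \ref{l2}. Every $x$ with $J(x)\neq\emptyset$ is a limit of points of $D\cap\bigcap_{y\in J(x)}V_y$. Hence $q(x-u)\ge1$ for all $u\in\co J(x)$. Fix $\theta\in\,]0,1[$ with $(1-\theta)q\le1/2$ on $P$. Take $\pi$ and $v$ as in Lemma \ref{l2}, and put $h(x)=q(x-\pi x)$. By (B),
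\begin{equation}\label{gap}
x\in D,\ v(x)=0\ \Longrightarrow\ h(x)\ge1/2 .
\end{equation}
The transversal $v^{-1}(0)$ meets $D$, so there is $z\in K$ with $h(z)>0$. We use $z$ to build a transversal, to a polytope of one more dimension, that misses $D$.

Put $e=z-\pi z$, so that $e\notin L_P$. For $\tau\in\,]0,1[$ let
\[
P'=\{(1-t)u+tz:u\in P,\ 0\le t\le\tau\}\subseteq K .
\]
This is a polytope with $L_{P'}=L_P\oplus\R e$. Its boundary consists of the points with $u\in\partial P$ or $t\in\{0,\tau\}$. For $x=(1-t)u+tz$ we have $x-\pi x=te$ and $h(x)=th(z)$. Choose $\tau$ so small that
\begin{itemize}
\item $\tau h(z)<1$,
\item $\pi x\notin\theta P$ whenever $u\in\partial P$ and $0\le t\le\tau$,
\item $b=\frac\tau2e$ belongs to $\ri P'$.
\end{itemize}
The last requirement can be met because $b$ corresponds to $t=\tau/2$ and $u=-t\,\pi z/(1-t)$. Define $w:K\to L_{P'}$ by
\[
w(x)=v(x)+\Big(\frac{h(x)}{h(z)}-\frac\tau2\Big)e .
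\]
For $x=(1-t)u+tz\in P'$ and $s\ge0$,
\[
w(x)+s(x-b)=\big(v(x)+s\pi x\big)+(1+s)\Big(t-\frac\tau2\Big)e .
\]
The first component is nonzero if $u\in\partial P$, by (A). The second is nonzero if $t\in\{0,\tau\}$. Thus $w$ is outward on $P'$. At a zero $x$ of $w$ we have $v(x)=0$ and $h(x)=\tau h(z)/2<1/2$, so $x\notin D$ by \eqref{gap}. This contradicts the transversal denseness of $D$.
\end{proof}

We close with some facts from dimension theory, for which we refer to \cite{En}. Let $(A_j,B_j)$ be a family of pairs of disjoint closed sets. The family is \emph{essential} in a compact metrizable set $Y$ if any continuous functions $h_j:Y\to\R$, with $h_j=-1$ on $Y\cap A_j$ and $h_j=1$ on $Y\cap B_j$, have a common zero. If $m$ pairs are essential in $Y$, then $\dim Y\ge m$. If an infinite sequence of pairs is essential in $Y$, then $Y$ is called \emph{strongly infinite dimensional}. A separable metrizable space is \emph{countable dimensional} if it is a countable union of finite dimensional, or equivalently zero dimensional, subspaces. The separation theorem states that if $A,B$ are disjoint closed subsets of a separable metrizable space and $M$ is a zero dimensional subspace, then some continuous function equals $-1$ on $A$ and $1$ on $B$ and has no zero in $M$. Consequently, a countable dimensional space contains no strongly infinite dimensional compact set.

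\section{Transversally Dense Sets and the Weak Vector Equilibrium Problem}

In this section nothing is assumed about $f(x,\cdot)$ for $x\notin D$; it need not even be defined. Our main result is the following.

\begin{theorem}\label{t1}
Let $K\subseteq X$ be a metrizable convex set and let $D$ be dense in $K$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $D$ is transversally dense in $K$.

\item[(b)] Suppose that $f:D\times K\to Z$ satisfies
\begin{itemize}
\item[(i)] $\forall y\in D$, $f(\cdot,y)$ is $C$-upper semicontinuous on $D$,
\item[(ii)] the family $\{f(x,\cdot):x\in D\}$ is equicontinuous at each point of $K$,
\item[(iii)] $\forall x\in D$, $f(x,\cdot)$ is $C$-convex on $K$,
\item[(iv)] $\forall x\in D$, $f(x,x)\notin-\inte C$.
\end{itemize}
Then, for every compact $K_0\subseteq K$ and every $k\in\inte C$, there is $x_0\in D$ such that
\begin{equation}\label{p2}
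f(x_0,y)+k\notin-\inte C,\quad\forall y\in K_0 .
\end{equation}

\item[(c)] Every compact map $G:K\toto K$ with nonempty values, such that $G(x)$ is convex for all $x\in D$, has a fixed point.

\item[(d)] No open set $U$ with $D\subseteq U\subseteq K$ has a retract homeomorphic to a sphere $S^n$, $n\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Assume that for every $x\in D$ there is $y\in K_0$ with $f(x,y)\ll-k$. By (ii), each point of $K_0$ has an open neighborhood $O$ in $K$ such that $f(x,y')\ll f(x,y)+k/2$ for all $y,y'\in O$ and $x\in D$. Cover $K_0$ by finitely many of these neighborhoods and pick a point of $D$ in each. We obtain a finite set $F\subseteq D$ such that the sets
\[
U_y=\{x\in D:f(x,y)\ll-k/2\},\quad y\in F,
\]
cover $D$. They are open in $D$ by (i). Let $x_\alpha$ and $u_\alpha$ be the nets given by Lemma \ref{l3}. By (iii), $f(x_\alpha,u_\alpha)\ll-k/2$. By (ii) at the common limit, $f(x_\alpha,x_\alpha)-f(x_\alpha,u_\alpha)\to0$. Hence $f(x_\alpha,x_\alpha)\ll0$ eventually, contrary to (iv).

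(a)$\Rightarrow$(c). We combine Lemma \ref{l3} with the approximation method of Cellina \cite{Ce}. Assume that $G$ has no fixed point. By Lemma \ref{l1} there is a continuous seminorm $q$ with $q(x-y)\ge4$ on the graph of $G$. Put $W=\{q<1\}$, and take a finite set $F\subseteq K$ with $G(K)\subseteq F+W$.

Fix a metric on $K$. For each $a\in D$ choose $y(a)\in F\cap(G(a)+W)$ and $r(a)>0$ such that
\[
x-a\in W\quad\text{and}\quad G(x)\subseteq G(a)+W\qquad\text{for all }x\in B(a,2r(a)).
\]
For $y\in F$ let $U_y$ be the union of the sets $D\cap B(a,r(a))$ with $y(a)=y$. These sets form a relatively open cover of $D$.

Let $x\in D$ and $u\in\Phi(x)$. Then $u\in\co\{y(a_1),\dots,y(a_l)\}$, where $x\in B(a_i,r(a_i))$ for all $i$. Suppose that $r(a_1)$ is the largest of the radii. Then $x$ and all the $a_i$ belong to $B(a_1,2r(a_1))$, so all the $y(a_i)$ belong to $G(a_1)+2W$. This set is convex because $a_1\in D$, and therefore it contains $u$. It follows that $q(x-u)\ge4-1-2=1$, which contradicts Lemma \ref{l3}.

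(c)$\Rightarrow$(d) and (b)$\Rightarrow$(d). Suppose that an open set $U\supseteq D$ retracts onto a topological sphere $S\subseteq U$. Composing the retraction with the antipodal map gives a continuous $\phi:U\to S$ without fixed points. Let $G$ be the map associated with $\phi$ in Lemma \ref{l1}. Its values are nonempty, since $U$ is dense and $S$ is compact. It is single-valued on $D$ and has no fixed point. So (c) fails.

By Lemma \ref{l1} there is also a continuous seminorm $q$ with $q(x-\phi(x))\ge2$ on $U$. For $a\in U$, the Hahn--Banach theorem gives $\ell_a\in X^*$ with $|\ell_a|\le q$ and $\ell_a(a-\phi(a))\ge2$. Then $\ell_a(x-\phi(x))>1$ for $x$ near $a$. Gluing these functionals by a locally finite partition of unity, we get a map $\ell:U\to X^*$ such that
\begin{equation}\label{ell}
|\ell(x)|\le q\quad\text{and}\quad\langle\ell(x),\phi(x)-x\rangle<-1,\qquad\forall x\in U .
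\end{equation}
Locally, $\ell$ is a finite combination of the $\ell_a$ with continuous coefficients. For $k\in\inte C$, the bifunction $f(x,y)=\langle\ell(x),y-x\rangle k$ therefore satisfies (i)--(iv). But $f(x,\phi(x))+k\ll0$ for all $x\in D$. So (b) fails with $K_0=S$.

(d)$\Rightarrow$(a). Let $w$ be outward on $P$ with respect to $b$, and suppose that $T=w^{-1}(0)$ misses $D$. The open set $U=K\setminus T$ contains $D\cup\partial P$. For $\xi\in L_P\setminus\{0\}$, let $R(\xi)$ be the point of $\partial P$ on the ray $b+\R_+\xi$. The restriction of $R\circ w:U\to\partial P$ to $\partial P$ is homotopic to the identity, by the homotopy $R\big((1-t)w(u)+t(u-b)\big)$.

By Borsuk's homotopy extension theorem (see \cite{GD}), a map from a closed subset of a metrizable space into a sphere extends to the whole space if it is homotopic to a map that extends. Hence the identity of $\partial P$ extends to a retraction of $U$ onto the sphere $\partial P$, and (d) fails.
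\end{proof}

\begin{remark}
The tolerance $k$ in \eqref{p2} cannot be omitted. Let $K$ be an infinite dimensional compact convex set in a normed space, let $p\in K$, and put $f(x,y)=\|y-p\|-\|x-p\|$. The set $D=K\setminus\{p\}$ is transversally dense by Theorem \ref{t3} below, but the only exact solution is $p$. Exact solutions in $K$ are obtained in Theorem \ref{t4} and in Section 5.
\end{remark}

If equicontinuity is replaced by boundedness, then $D$ must meet each transversal close to its polytope. More precisely, we have the following result, in which no continuity in $y$ is assumed.

\begin{theorem}\label{t2}
Let $K\subseteq X$ be a metrizable compact convex set and let $D$ be dense in $K$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $D$ meets $T\cap\big((1-t)P+tK\big)$ for every transversal $T$ to a polytope $P\subseteq K$ and every $t\in\,]0,1[$.
\item[(b)] Suppose that $f:D\times K\to Z$ is bounded above, that $f(\cdot,y)$ is $C$-upper semicontinuous on $D$ for every $y\in K$, and that (iii) and (iv) of Theorem \ref{t1} hold. Then \eqref{p2} has a solution $x_0\in D$ for every finite $K_0\subseteq K$ and every $k\in\inte C$.
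\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Assume that \eqref{p2} has no solution for a finite set $K_0=F$. We may suppose that $P=\co F$ has positive dimension and that $0\in\ri P$. Choose open sets $V_y\subseteq K$, $y\in F$, with $V_y\cap D=\{x\in D:f(x,y)\ll-k\}$. They cover $D$. Let $z_0$ be an upper bound of $f$, and fix $\theta\in\,]0,1[$ with $-\theta k+(1-\theta)z_0\ll0$. Take $\pi$ and $v$ as in Lemma \ref{l2}. Since $\pi(K)$ is bounded, there is $t\in\,]0,1-\theta[$ with $-t\,\pi(K)\subseteq(1-\theta-t)P$.

By (a), $v$ has a zero $x=(1-t)u+tz\in D$, with $u\in P$ and $z\in K$. By (B), $\pi x=\theta u_0$ for some $u_0\in\co J(x)$. Thus
\[
x=\theta u_0+tz-t\,\pi z\in\theta u_0+(1-\theta)K .
\]
Convexity gives $f(x,x)\le-\theta k+(1-\theta)z_0\ll0$, a contradiction.

(b)$\Rightarrow$(a). Suppose that $D\cap T\cap E=\emptyset$, where $T=w^{-1}(0)$ is a transversal to $P$ and $E=(1-t)P+tK$. We may assume that $w$ is outward with respect to $b=0$. With $R$ as in the previous proof, the map $\phi_0(x)=R(-w(x))$ from $K\setminus T$ to $\partial P$ has no fixed point. By Lemma \ref{l1} there are a continuous seminorm $q$ and $\theta\in\,]0,1[$ with $q(x-\theta\phi_0(x))\ge1/2$ on $K\setminus T$. The set $D\cap E$ is closed in $D$, so the restriction of $\theta\phi_0$ to it extends to a continuous map $\phi:D\to\theta P$.

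For $u\in\theta P$ and $y\in K$ put
\[
\gamma(u,y)=\min\{s\in[0,1]:y\in(1-s)u+sK\}.
\]
This function is convex in $y$. If $u,u'\in\theta P$ and $u'-u\in\varepsilon(1-\theta)P$ with $0<\varepsilon<1$, then $u'\in(1-\varepsilon)u+\varepsilon P$. It follows that $\gamma(u,u')\le\varepsilon$ and $\gamma(u,y)\le\gamma(u',y)+\varepsilon$. In particular, $\gamma(\cdot,y)$ is continuous on $\theta P$.

Let $M=\max q(K-K)$ and $\delta=\min\{t,1/(2M)\}$. If $\gamma(\phi(x),x)<\delta$ for some $x\in D$, then $x\in E$ and $q(x-\phi(x))<1/2$, which is impossible. Hence, for $k\in\inte C$, the bifunction
\[
f(x,y)=\big(\gamma(\phi(x),y)-\delta\big)k
\]
satisfies the hypotheses of (b). By compactness there is a finite set $F\subseteq\theta P$ such that $\min_{y\in F}\gamma(u,y)<\delta/2$ for every $u\in\theta P$. So \eqref{p2} has no solution for $K_0=F$ and the tolerance $\delta k/2$.
\end{proof}

\begin{remark}
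The unit sphere of $l_2$ satisfies (a) of Theorem \ref{t1}. It does not satisfy (a) of Theorem \ref{t2}, as any polytope in the open ball shows. This agrees with the counterexample $\langle x,y\rangle-1$ of \cite{La,LV}, which is bounded but not weakly equicontinuous in $y$.
\end{remark}

\section{Transversally Dense Sets and Removable Singularities}

We now examine how large $K\setminus D$ can be. The first step is to show that transversals are large when $K$ has many directions independent of $P$.

\begin{lemma}\label{l4}
Let $T$ be a transversal to $P$ and let $t\in\,]0,1[$. Let $(z_j)_{j\ge1}$ be a finite or infinite sequence in $K$. Let $\ell_j$ be continuous affine functions on $X$ with $\ell_j(z_j)=1$ and $\ell_j=0$ on $P\cup\{z_i:i<j\}$. Then there are numbers $\eta_j>0$ with $\sum_j\eta_j\le t$ such that, for every $m$, the pairs
\[
A_j=\{\ell_j\le\eta_j/3\},\quad B_j=\{\ell_j\ge2\eta_j/3\},\qquad j\le m,
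\]
are essential in $T\cap E_m$. Here $E_m$ is the image of $P\times\prod_{j\le m}[0,\eta_j]$ under
\[
\sigma(u,\tau)=\Big(1-\sum_j\tau_j\Big)u+\sum_j\tau_jz_j .
\]
\end{lemma}

\begin{proof}
Let $T=w^{-1}(0)$, and let $W$ be a convex neighborhood of $0$ as in \eqref{stab}. Choose $\eta_j\le2^{-j}t$ successively, so small that $\eta_j(z_j-P)\subseteq2^{-j}W$ and $\eta_j|\ell_i(z_j)|\le2^{-j}\eta_i/3$ for $i<j$. Then
\[
\sigma(u,\tau)-u\in W\quad\text{and}\quad|\ell_j(\sigma(u,\tau))-\tau_j|\le\eta_j/3 .
\]
Hence $\sigma$ maps the face $\tau_j=0$ into $A_j$ and the face $\tau_j=\eta_j$ into $B_j$.

Let $h_1,\dots,h_m$ be functions on $T\cap E_m$ as in the definition of an essential family. By Tietze's theorem we extend $h_j$ to $E_m$, keeping the values $-1$ on $E_m\cap A_j$ and $1$ on $E_m\cap B_j$. The map $(w,h_1,\dots,h_m)\circ\sigma$ is then outward on the polytope $P\times\prod_{j\le m}[0,\eta_j]$, with respect to $(b,\eta_1/2,\dots,\eta_m/2)$. So it has a zero, whose image under $\sigma$ is a common zero of the $h_j$ in $T\cap E_m$.
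\end{proof}

We call a set $N\subseteq X$ \emph{thin} if there is $m$ such that every compact subset of $N$ that lies in a polytope has dimension less than $m$. Finite dimensional sets are thin. So are sets that contain no continuum with more than one point, in particular all totally disconnected sets.

\begin{theorem}\label{t3}
Let $K\subseteq X$ be a metrizable convex set and let $D\subseteq K$.
\begin{itemize}
\item[(1)] If $K$ is finite dimensional, then $D$ is transversally dense if and only if $\ri K\subseteq D$.
\item[(2)] Let $K$ be infinite dimensional. Assume that $K\setminus D$ is thin, or that $K$ is compact and $K\setminus D$ contains no strongly infinite dimensional compact set (for instance, $K\setminus D$ is countable dimensional). Then $D$ satisfies condition (a) of Theorem \ref{t2}. In particular, it is transversally dense.
\end{itemize}
\end{theorem}

\begin{proof}
(1) The set $\ri K$ is convex and dense, so Example \ref{ex1} applies to it. Conversely, let $b\in\ri K$. The map $x\mapsto x-b$ is outward on a small simplex of full dimension around $b$. Hence $\{b\}$ is a transversal.

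(2) Let $T$ be a transversal to $P$, and put $Y=T\cap((1-t)P+tK)$. Since $K$ is infinite dimensional, infinite sequences $(z_j)$ and $(\ell_j)$ as in Lemma \ref{l4} exist. For every $m$, the compact set $T\cap E_m\subseteq Y$ lies in a polytope and has dimension at least $m$. Thus $Y$ is not thin. If $K$ is compact, then $Y$ is compact and every finite set of the pairs $(A_j,B_j)$ is essential in $Y$. By the finite intersection property the whole sequence is essential, so $Y$ is strongly infinite dimensional. In either case $Y\not\subseteq K\setminus D$.
\end{proof}

In particular, Kakutani's theorem on an infinite dimensional metrizable compact convex set remains true if the values are arbitrary nonempty compact sets on a countable dimensional set, provided that the graph is closed.

The same method extends Theorem \ref{tL}, with its original hypotheses on convexity and on the diagonal. On a thin set $N$, semicontinuity is replaced by the weaker condition (v) below, which allows finitely many points $y$ instead of one.

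\begin{theorem}\label{t4}
Let $K\subseteq X$ be an infinite dimensional compact convex set, not necessarily metrizable. Let $D$ be self segment-dense in $K$ and let $N\subseteq K$ be thin. Suppose that $f:K\times K\to Z$ satisfies
\begin{itemize}
\item[(i)] $\forall y\in D$, $f(\cdot,y)$ is bounded above, and $C$-upper semicontinuous at the points of $K\setminus N$,
\item[(ii)] $\forall x\in K\setminus N$, $f(x,\cdot)$ is $C$-upper semicontinuous at the points of $K\setminus D$,
\item[(iii)] $\forall x\in D$, $f(x,\cdot)$ is $C$-convex on $D$,
\item[(iv)] $\forall x\in D$, $f(x,x)\notin-\inte C$,
\item[(v)] if $x\in N$ does not solve \eqref{p1}, then there are a neighborhood $O$ of $x$ in $K$, a finite set $F\subseteq D$ and $k\in\inte C$ such that every $x'\in O\setminus N$ satisfies $f(x',y)\ll-k$ for some $y\in F$.
\end{itemize}
Then problem \eqref{p1} has a solution.
\end{theorem}

\begin{proof}
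Assume the contrary, and let $x\in K\setminus N$. By (ii) and denseness, $f(x,y)\ll0$ for some $y\in D$. By (i), the property described in (v) then holds at $x$ with $F=\{y\}$. It therefore holds at every point of $K$. By compactness there are a finite set $F\subseteq D$ and $k\in\inte C$ such that every $x\in K\setminus N$ satisfies $f(x,y)\ll-k$ for some $y\in F$. We may assume that $P=\co F$ has positive dimension and that $0\in\ri P$.

Let $m\ge1$ be as in the definition of a thin set. Choose $z_1,\dots,z_m\in D$ linearly independent modulo $L_P$, and a continuous linear projection $\pi$ onto $L_P$ with $\pi z_j=0$ for all $j$. Put $F'=F\cup\{z_1,\dots,z_m\}$ and $K'=\co F'$. Let $z_0\in Z$ be a common upper bound of the maps $f(\cdot,y)$, $y\in F'$. Fix $\theta\in\,]0,1[$ with $-\theta k+(1-\theta)z_0\ll0$.

For $y\in F$ let $V_y$ be the interior in $K'$ of $\{x\in K':f(x,y)\ll-k\}$. By (i), these sets cover $K'\setminus N$. Apply Lemma \ref{l2} in the metrizable set $K'$, and then Lemma \ref{l4} to $T=v^{-1}(0)$ with $t=1-\theta$. Since $\dim(T\cap E_m)\ge m$, there is a point $x=\sigma(u,\tau)\in T\cap E_m$ outside $N$. Then $J(x)\neq\emptyset$, and (B) gives
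\[
x=\pi x+\sum_j\tau_jz_j=\theta u_0+(1-\theta)u_1,\qquad u_0\in\co J(x),\quad u_1\in K'.
\]

By Lemma \ref{lLV} we can approximate $u_0$ by $u_0'\in D\cap\co J(x)$, and $u_1$ by $u_1'\in D\cap K'$. By self segment-denseness there are numbers $\theta'$ arbitrarily close to $\theta$ with $x'=\theta'u_0'+(1-\theta')u_1'\in D$. If the approximations are close enough, then $x'\in V_y$ for all $y\in J(x)$, and (iii) gives
\[
f(x',x')\le-\theta'k+(1-\theta')z_0\ll0 .
\]
This contradicts (iv).
\end{proof}

\begin{remark}
For $N=\emptyset$, the boundedness in (i) follows from compactness and (v) is void. We then recover Theorem \ref{tL} for infinite dimensional $K$. In finite dimension Theorem \ref{t4} fails even when $N$ is a point. Take $K=D=[-1,1]$ and $N=\{0\}$, with $f(x,y)=y-x$ for $x\ge0$ and $f(x,y)=x-y$ for $x<0$.
\end{remark}

Example \ref{ex1} and the results of \cite{Kr,BCK} might suggest that an open transversally dense set is acyclic, at least for some coefficients. We show next that this is false.

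\begin{theorem}\label{t5}
There are a metrizable compact convex set $K$, homeomorphic to the Hilbert cube, and an open transversally dense set $D\subseteq K$ such that the singular homology group $H_1(D;\Gamma)$ is nonzero for every abelian group $\Gamma\neq0$.
\end{theorem}

\begin{proof}
Let $K$ be the set of complex sequences $x=(x_0,x_1,\dots)$ with $|x_0|\le2$ and $|x_j|\le1$ for $j\ge1$, with the product topology. Put $c_2=0$ and $c_3=1$. For $p\in\{2,3\}$ let
\[
N_p=\Big\{x\in K:\ x_0=c_p+\sum_{j\ge1}10^{-j}s_j\ \text{ for some } s_j\in\mathbb C\text{ with }s_j^p=x_j\Big\}.
\]
These sets are compact, and $|x_0-c_p|\le1/9$ on $N_p$. We take $D=K\setminus(N_2\cup N_3)$.

\emph{Step 1: the homology of $D$.} Let $\gamma$ be the loop $(2e^{it},0,0,\dots)$ in $D$. Suppose that $g\in\Gamma$ and that $g\gamma$ bounds a singular chain in $D$. Consider the polynomial
\[
\Pi_M(x)=\prod\Big(x_0-c_p-\sum_{j\le M}10^{-j}s_j\Big),
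\]
where the product runs over the $p^M$ choices of $p$-th roots $s_j$ of $x_j$, counted with multiplicity. Every zero of $\Pi_M$ in $K$ can be moved into $N_p$ by changing $x_0$ by at most $10^{-M}$. So for large $M$ there is no zero on the compact support of the chain. The loop $\Pi_M\circ\gamma$ has winding number $p^M$ about $0$, and hence $p^Mg=0$. This holds for both $p=2$ and $p=3$, so $g=0$. Thus $\Gamma$ embeds in $H_1(D;\Gamma)$.

\emph{Step 2: reduction to a divisibility statement.} Suppose that a transversal $T=w^{-1}(0)$ to a polytope $P$ is contained in $N_2\cup N_3$. For $u\in P$ and $a$ in the closed unit polydisc of $\mathbb C^n$, put
\[
\sigma(u,a)=(u_0,\dots,u_m,a_1,\dots,a_n,0,0,\dots).
\]
By \eqref{stab}, we can fix $m$ so that $w(\sigma(\cdot,a))$ is outward on $P$ for all $n$ and all $a$. The zeros of this map lie in the two disjoint relatively open sets $\Omega_p=\{u\in\ri P:|u_0-c_p|<1/2\}$. Let $d_p$ be its Brouwer degree on $\Omega_p$. By homotopy invariance $d_p$ can be computed at $a=0$, so it depends neither on $a$ nor on $n$. Moreover $d_2+d_3=1$.

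Fix $p$ and an integer $r\ge1$. We shall prove that $p^r$ divides $d_p$. This forces $d_2=d_3=0$, a contradiction. Take $n=rp^m(m+1)$, let $B=(S^1)^n\subseteq\mathbb C^n$, and consider the compact set
\[
Y=\{(u,a)\in\Omega_p\times B:w(\sigma(u,a))=0\}.
\]
Let $\xi_1,\dots,\xi_n$ be the standard generators of $H^1(B;\mathbb Z)$. We use the same symbols for their pullbacks to subsets of $\Omega_p\times B$.

\emph{Step 3: a stratification of $Y$.} For $y=(u,a)\in Y$ we have $\sigma(u,a)\in N_p$, that is,
\[
u_0=c_p+\sum_{j\le m}10^{-j}\rho_j+\sum_{j\le n}10^{-m-j}s_j,\qquad\rho_j^p=u_j,\quad s_j^p=a_j .
\]
Let $A(y)$ be the set of all $s=(s_1,\dots,s_n)$ that occur in such a representation. Distinct $p$-th roots of $a_j$ are at distance at least $\sqrt3>2/9$, so distinct choices of $s$ give distinct values of the last sum. Hence $\rho$ determines $s$, and $1\le|A(y)|\le p^m$.

The set $A(y)$ lies in the fibre over $a$ of the covering $s\mapsto(s_1^p,\dots,s_n^p)$ of $B$. Let $\Delta\cong(\mathbb Z/p)^n$ be the deck group, consisting of the $n$-tuples of $p$-th roots of unity. The graph of $A$ is closed. So, in a local trivialization of the covering, $A(y')\subseteq A(y)$ for $y'$ near $y$. Consequently the sets
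\[
Y_l=\{y\in Y:|A(y)|=l\},\qquad1\le l\le p^m,
\]
are locally closed, and in such trivializations $A$ is locally constant on $Y_l$. It follows that $Y_l$ splits into finitely many relatively clopen pieces, on each of which $A(y)=A_0\cdot s(y)$ for a fixed set $A_0\subseteq\Delta$. Here the point $s(y)$ of the fibre is determined up to the stabilizer $\Lambda\subseteq\Delta$ of $A_0$, and $|\Lambda|\le|A_0|\le p^m$.

\emph{Step 4: divisibility.} Fix one piece, and let $\nu\in\mathbb Z^n$ be such that $\lambda^\nu=\prod_j\lambda_j^{\nu_j}=1$ for all $\lambda\in\Lambda$. Then $\chi(y)=s(y)^\nu$ is a well defined continuous map of the piece into $S^1$, and $\chi^p=a^\nu$. The map $\chi$ extends to an open neighborhood of the piece in $\Omega_p\times B$. On a smaller neighborhood $\chi^p$ is homotopic to $a^\nu$, so $\sum_j\nu_j\xi_j=0$ modulo $p$ there.

Modulo $p$, these $\nu$ form a subspace of codimension at most $m$ in $(\mathbb Z/p)^n$. So the piece has an open neighborhood on which the $\xi_j$ span, modulo $p$, a space of dimension at most $m$. Since $H^*(B;\mathbb Z/p)$ is the exterior algebra on the $\xi_j$, every product of $m+1$ of them vanishes modulo $p$ on this neighborhood. The pieces of $Y_l$ are mutually separated subsets of a metric space, so their neighborhoods can be chosen disjoint. Thus $Y_l$ has an open neighborhood $O_l$ with the same vanishing property.

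Let $O=\bigcup_lO_l$. If a class $\alpha_l$ vanishes on $O_l$ for each $l$, then the cup product of the $\alpha_l$ vanishes on $O$; this is the usual Lusternik--Schnirelmann argument. Hence every product of $p^m(m+1)$ of the $\xi_j$ vanishes modulo $p$ on $O$, that is, it is divisible by $p$ in $H^*(O;\mathbb Z)$. By the choice of $n$, the class $\xi_1\cdots\xi_n$ is divisible by $p^r$ in $H^n(O;\mathbb Z)$.

Finally, approximate $w\circ\sigma$ uniformly on $\cl\Omega_p\times B$ by a smooth map that has $0$ as a regular value. If the approximation is close enough, its zero set is a closed oriented $n$-manifold $\Sigma\subseteq O$, possibly empty. Counting the preimages of a regular value shows that the projection $\Sigma\to B$ has degree $\pm d_p$. Thus $\pm d_p=\langle\xi_1\cdots\xi_n,[\Sigma]\rangle$ is divisible by $p^r$.
\end{proof}

\section{Applications}

In this section we obtain exact solutions for three classes of problems.

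\subsection{Minimax Inequalities and Games without Convexity}

For continuous bifunctions, the convexity hypothesis in Ky Fan's inequality can be replaced by a condition on the minimizers over a transversally dense set.

\begin{theorem}\label{t6}
Let $K\subseteq X$ be a metrizable compact convex set and let $D$ be dense in $K$. Then $D$ is transversally dense if and only if, for every continuous $\varphi:K\times K\to\R$ satisfying
\begin{itemize}
\item[(i)] $\forall x\in D$, the set of minimizers of $\varphi(x,\cdot)$ is convex,
\item[(ii)] $\forall x\in D$, $\varphi(x,x)\ge0$,
\end{itemize}
there is $x_0\in K$ with $\varphi(x_0,y)\ge0$ for all $y\in K$.
\end{theorem}

\begin{proof}
Let $D$ be transversally dense. The map that assigns to $x$ the set of minimizers of $\varphi(x,\cdot)$ is compact, so by Theorem \ref{t1} it has a fixed point $x_0$. By (ii) and continuity, $\varphi(x_0,y)\ge\varphi(x_0,x_0)\ge0$ for all $y\in K$.

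If $D$ is not transversally dense, let $G$ be a map that violates (c) of Theorem \ref{t1}. Let $\delta>0$ be the distance between its graph and the diagonal of $K\times K$. Put $\varphi(x,y)=\dist((x,y),\operatorname{graph}G)-\delta$. The function $\varphi(x,\cdot)$ attains its minimum $-\delta$ exactly on $G(x)$. So (i) and (ii) hold, and there is no solution.
\end{proof}

\begin{remark}
Let $K$ be as above, and suppose that a continuous $\varphi$ satisfies $\max_x\min_y\varphi(x,y)<\min_x\varphi(x,x)$. By Theorem \ref{t6}, the set of points $x$ for which $\varphi(x,\cdot)$ has at least two minimizers contains a transversal. If $K$ is infinite dimensional, this set therefore contains a strongly infinite dimensional compact set. The conclusion is in the spirit of Ricceri's multiplicity theorems \cite{Ri}, which assume quasiconcavity in the parameter.
\end{remark}

In the next theorem $K_{-i}=\prod_{j\neq i}K_j$.

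\begin{theorem}
Consider a game with players $i=1,\dots,n$, metrizable compact convex strategy sets $K_i$ in Hausdorff locally convex spaces, and continuous payoffs. Assume that, for every $i$,
\begin{itemize}
\item[(i)] $K_{-i}$ is infinite dimensional,
\item[(ii)] the set $N_i$ of those $x_{-i}\in K_{-i}$ for which the set of best replies of player $i$ is not convex is countable dimensional.
\end{itemize}
Then the game has a Nash equilibrium in pure strategies.
\end{theorem}

\begin{proof}
The joint best reply map on $K=\prod_iK_i$ is compact, and its values are nonempty. They are convex on $D=\{x:x_{-i}\notin N_i\text{ for all }i\}$. By Theorem \ref{t1} it suffices to show that $D$ meets any transversal $T$ to a polytope $P$.

Write each $N_i$ as a countable union of sets of dimension at most zero. List all these sets as $M_j\subseteq K_{-i(j)}$, $j\ge1$. By (i), we can choose $z_j$ and $\ell_j$ as in Lemma \ref{l4} so that $\ell_j$ depends only on $x_{-i(j)}$. The separation theorem, applied in $K_{-i(j)}$, gives a continuous function $h_j$ of $x_{-i(j)}$ that equals $-1$ on $A_j$ and $1$ on $B_j$ and has no zero in $M_j$. By Lemma \ref{l4} and the compactness of $T$, the $h_j$ have a common zero in $T$. This point belongs to $D$.
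\end{proof}

Assumption (i) cannot be dropped. The game on $[-1,1]^2$ with payoffs $|x_1-x_2|$ and $-|x_1-x_2|$ has $N_1=\{0\}$ and $N_2=\emptyset$, but no equilibrium in pure strategies.

\subsection{Vector Variational Inequalities with Singular Operators}

Let $X$ be a normed space, let $Z$ be finite dimensional, and let $L(X,Z)$ be the space of continuous linear operators from $X$ to $Z$. Given $F:D\to L(X,Z)$ and $x\in K$, denote by $\widehat F(x)$ the set of operators that are pointwise limits of $F(x_\alpha)$ along nets $x_\alpha\to x$ in $D$. A variational inequality with a discontinuous operator is usually solved after replacing $\widehat F(x)$ by its closed convex hull, so that the theory of convex-valued maps \cite{Br} applies. The next theorem says exactly when this is unnecessary.

\begin{theorem}
Let $X$ be normed and $Z$ finite dimensional. Let $K\subseteq X$ be convex and compact, and let $D$ be dense in $K$. Then $D$ is transversally dense if and only if, for every $F:D\to L(X,Z)$ satisfying
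\begin{itemize}
\item[(i)] $\sup_{x\in D}\|F(x)\|<\infty$,
\item[(ii)] $\forall h\in X$, the map $x\mapsto\langle F(x),h\rangle$ is continuous on $D$,
\end{itemize}
there are $x_0\in K$ and $F_0\in\widehat F(x_0)$ such that
\[
\langle F_0,y-x_0\rangle\notin-\inte C,\quad\forall y\in K .
\]
\end{theorem}

\begin{proof}
Let $D$ be transversally dense and fix $k\in\inte C$. Theorem \ref{t1} applies to $f(x,y)=\langle F(x),y-x\rangle$ with $K_0=K$. It gives points $x_n\in D$ with $\langle F(x_n),y-x_n\rangle+k/n\notin-\inte C$ for all $y\in K$. By the compactness of $K$ and the Banach--Alaoglu theorem, along a subnet $x_n\to x_0$ and $F(x_n)\to F_0$ pointwise. The complement of $-\inte C$ is closed, so by (i) we may pass to the limit.

If $D$ is not transversally dense, take $\phi:U\to S$ and $\ell$ as in \eqref{ell}, and put $\langle F(x),h\rangle=\langle\ell(x),h\rangle k$. Then (i) and (ii) hold. Suppose that $x_\alpha\to x_0$ and $F(x_\alpha)\to F_0$ pointwise. Along a subnet, $\phi(x_\alpha)$ converges to some $y\in S$. By \eqref{ell}, $\langle F_0,y-x_0\rangle=-ck$ for some $c\ge1$, and this vector belongs to $-\inte C$.
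\end{proof}

\end{document}
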